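# The Limits of MILP-Based Algorithms for Deterministic Minimax-Regret Policies in MDPs with Imprecise Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.**
In a Markov Decision Process (MDP) with imprecise rewards, an optimal stochastic minimax-regret policy can be computed by solving polynomially many mixed integer linear programs (MILPs). We determine how well the same resources can approximate an optimal deterministic policy, assuming that the polynomial hierarchy does not collapse. For reward polytopes, and already for boxes, the best ratio is exactly 2. This remains true if the policy may mix all but one of the $m$ actions of a state, for every fixed $m\ge2$. When all reward intervals have the same midpoint, we obtain the ratio $5/3+\varepsilon$. The constant $5/3$ is optimal for deterministic policies once a single action may be forbidden to the decision maker, as happens after one branching step. Without forbidden actions, we prove the lower bound $7/5$ for this case.

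Keywords: Markov Decision Process, Minimax Regret, Imprecise Rewards, Deterministic Policy, Hardness of Approximation, Polynomial Hierarchy

## 1. Introduction

Markov Decision Processes model sequential decisions, but their rewards are often known only up to a set of possible values. In such an *MDP with imprecise rewards* (IRMDP), a standard goal is to minimize the maximum regret. Regan and Boutilier [2] compute an optimal stochastic policy by constraint generation, solving one MILP per constraint. Alizadeh, Traversi and Osmani [1] embed this method in a branch-and-bound search for deterministic policies and for policies with at most $k$ actions per state. In their experiments the deterministic optimum costs about six times as much to compute as the stochastic one. We ask whether the search can be replaced by polynomially many MILPs, at least approximately.

NP-hardness does not answer this question, since a MILP solver handles NP-hard problems. The stochastic problem is already NP-hard [3], as is minimax-regret linear programming [4]. For interval uncertainty, the midpoint scenario gives a 2-approximation [5, 6], even against randomized solutions [7]. Kasperski and Zieliński [8] recently excluded polynomial-time ratios below about 1.029 for linear programs and $4/3$ for assignments, under the Unique Games Conjecture.

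The relevant notion is $\Sigma_2^p$-hardness. It is known for exact regret minimization in many problems whose nominal version is NP-hard [9, 10]. The closest results for MDPs concern deterministic policies under uncertain *transitions*, for the maximin criterion [11] and for regret [12]. Here the transitions are known, the nominal problem is a linear program, and we seek the exact approximation threshold. We borrow three general ideas: creating $\Sigma_2^p$ gaps with codes, from Umans [13]; matching such gaps with NP-oracle algorithms, from Dick and Umans [14]; and reading a word from a two-prover proof, from decodable PCPs [15, 16].

After some preliminaries (Section 2), Section 3 gives algorithms with ratio 2 for every reward polytope and ratio $5/3+\varepsilon$ for intervals with a common midpoint. Section 4 shows that beating 2 is $\Sigma_2^p$-hard, even when a deterministic policy is as good as the best stochastic one. It also gives the threshold as a function of the stochastic-to-deterministic value ratio measured in [1]. Section 5 shows that beating $5/3$ is $\Sigma_2^p$-hard for deterministic policies with one forbidden action.

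## 2. Preliminaries

**MDPs with imprecise rewards.** An IRMDP is a tuple $(S,A,P,\mathcal R,\gamma,\beta)$ of states, actions, transitions, a nonempty reward polytope $\mathcal R=\{r:Cr\le d\}$, a discount factor and an initial distribution. All data are rational, and the available actions may depend on the state. We identify a stationary policy with its visitation frequency $f$, whose value is $r\cdot f$. These vectors form a polytope $\mathcal F$ whose vertices are the deterministic policies [17]. The maximum regret is
$$MR(f)=\max_{r\in\mathcal R}\ \max_{g\in\mathcal F}\ r\cdot(g-f).$$
It is attained at a vertex of $\mathcal R$ and a vertex of $\mathcal F$.

**Boxes.** A *box* is a product of intervals. It is *centred* if the intervals are $[c-w_i,c+w_i]$ with a common midpoint $c$ and $w_i\ge0$. Since $\sum_i f_i$ is constant on $\mathcal F$, a centred box gives
$$MR(f)=\max_{g\in\mathcal F}\sum_i w_i|g_i-f_i|.\tag{1}$$

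**Limited stochastic policies.** A policy is *$k$-limited* if it uses at most $k$ actions in each state. At a node of the search in [1], some pairs $(s,a)$ are *forbidden*: the constraint $f(s,a)=0$ is imposed on the decision maker, but not on the adversary $g$. Policies satisfying these constraints are *admissible*, and we assume that one exists.

Let $MM_k$ be the least maximum regret of an admissible $k$-limited policy. Thus $MM_1$ is the deterministic optimum and $MM_\infty$ the stochastic one. Our algorithms allow forbidden pairs. Our lower bounds use none, except in Theorem 3.

**MILP algorithms.** A *MILP algorithm* is a deterministic polynomial-time algorithm with an NP oracle. Equivalently, it may solve polynomially many MILPs of polynomial size at no cost. In particular, it can evaluate $MR$. The *threshold* of a class of instances is the infimum of the constants $\alpha$ for which some MILP algorithm always returns an admissible $k$-limited $f$ with $MR(f)\le\alpha\,MM_k$.

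Statements about exact thresholds and lower bounds on thresholds assume that the polynomial hierarchy does not collapse to $\mathrm P^{\mathrm{NP}}$. Under this assumption, if it is $\Sigma_2^p$-hard to distinguish $MM_k\le a$ from $MM_k\ge b$, then the threshold is at least $b/a$.

We use the theorem that linear optimization over a polyhedron defined by inequalities of polynomial encoding length reduces in polynomial time to separation [18]. For a fixed support of $f$, minimizing $MR$ is such a linear program. It has one inequality $r\cdot(g-f)\le\delta$ per pair of vertices, and an NP oracle finds a violated one. Hence a MILP algorithm computes an optimal admissible stochastic policy $\tilde f$. Also, some optimal $k$-limited policy has polynomial encoding length, so deciding $MM_k\le\tau$ is in $\Sigma_2^p$.

## 3. Finding an approximate deterministic (or limited stochastic) policy

**Determinising by projection.** The first algorithm rounds $\tilde f$ with one further MILP. The statement about boxes is the known midpoint argument [5–7].

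**Proposition 1.** *For every $k$, a MILP algorithm finds an admissible $k$-limited $f$ with $MR(f)\le MM_\infty+MM_k$. For a box, one linear program finds an admissible deterministic $f$ with $MR(f)\le2MM_\infty$.*

*Proof.* Put $e(f)=\max_{r\in\mathcal R}r\cdot(\tilde f-f)$. Then
$$e(f)\le MR(f)\le MM_\infty+e(f).$$
It therefore suffices to minimize $e$ over admissible $k$-limited policies. By duality, this amounts to minimizing $d\cdot y$ over admissible $f\in\mathcal F$, $y\ge0$ and binary $z$, subject to
$$C^\top y=\tilde f-f,\qquad (1-\gamma)f(s,a)\le z(s,a),\qquad \sum_a z(s,a)\le k.$$

For a box with centre $\bar r$, let $f$ be an admissible vertex maximizing $\bar r\cdot f$. If $r\in\mathcal R$, then $2\bar r-r\in\mathcal R$, so
$$r\cdot(\tilde f-f)=(2\bar r-r)\cdot(f-\tilde f)+2\bar r\cdot(\tilde f-f)\le MM_\infty.\qquad\square$$

**Centred boxes.** To beat 2, we associate with each candidate policy one explicit reward vector. The regret under that vector is computable in polynomial time, so an NP oracle can search for a candidate that passes this test. The next lemma supplies the vector.

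For finitely supported distributions $p,p'$ on $\mathbb R$, write $\Delta(p,p')=\mathbb E|X-X'|$, where $X\sim p$ and $X'\sim p'$ are independent. A number is identified with its point mass.

**Lemma 1.** *For every such $p$ and every $u\in\mathbb R$ there is $\theta\in[-1,1]$ such that, for all $v\in\mathbb R$,*
$$3|v-u|\le\theta\,(v-u)+4\big[\Delta(p,v)+\Delta(p,u)-\Delta(p,p)\big].\tag{2}$$
*For rational data, $\theta$ is computable in polynomial time.*

*Proof.* Translate so that $u=0$. Let $\rho(\xi)=\Pr(X>\xi)$ for $\xi>0$ and $\rho(\xi)=\Pr(X<\xi)$ for $\xi<0$. Let $I$ be the interval between $0$ and $v$. Writing a distance as the measure of the separating thresholds gives
$$\Delta(p,0)=\int\rho,\qquad\Delta(p,p)=\int2\rho(1-\rho),\qquad\Delta(p,v)=\int_I(1-\rho)+\int_{\mathbb R\setminus I}\rho.$$
Thus (2) says that $G(v)+\theta v\ge0$, where
$$G(v)=\int_I(1-8\rho+8\rho^2)+8\int_{\mathbb R\setminus I}\rho^2.$$

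Clearly $G(0)\ge0$. For $x,y>0$, let $a$ and $b$ be the averages of $\rho$ on $[0,x]$ and $[-y,0]$. By Jensen's inequality and the AM–GM inequality,
$$\begin{aligned}\frac{G(x)}x+\frac{G(-y)}y&\ge2-8(a+b)+8a^2+8b^2+8\frac yxb^2+8\frac xya^2\\&\ge2\big(1-2(a+b)\big)^2\ge0.\end{aligned}$$
Hence $\theta=\inf_{y>0}G(-y)/y$ satisfies (2). Since $G(\pm x)/x\to1$ as $x\to\infty$, we have $|\theta|\le1$.

Finally, $G$ is piecewise linear with $G(0)\ge0$. So $\theta$ is the minimum of $1$ and the values $G(v)/|v|$ at the negative atoms $v$ of $p$. $\square$

**Theorem 1.** *For centred boxes, every $k$ and every fixed $\varepsilon>0$, a MILP algorithm achieves the ratio $5/3+\varepsilon$.*

*Proof.* If $MM_\infty=0$, use Proposition 1. Otherwise put $y_i(f)=w_i(f_i-\tilde f_i)/MM_\infty$. By (1), $\|y(g)\|_1\le1$ for all $g\in\mathcal F$, and
$$MR(f)/MM_\infty=\max_g\|y(g)-y(f)\|_1.$$
Let $f^*$ be an optimal $k$-limited policy of polynomial encoding length, and let $\tau^*=MM_k/MM_\infty\in[1,2]$. Fix a rational $0<\eta\le\min(\varepsilon/6,1/2)$.

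We run the two steps below for every multiple $\tau$ of $\eta$ in $[1,3]$, skip infeasible runs, and return the best policy found. It suffices to analyse a run with $\tau^*+\eta\le\tau\le\tau^*+2\eta$.

*Step 1: a relaxation.* Consider tuples $p=(p_i)$ of distributions on a grid of mesh $\eta/(|S||A|)$ in $[-1,1]$. Extend $\Delta$ to tuples by summing over coordinates, and let
$$\mathcal P=\{p:\ \Delta(p,y(g))\le\tau\ \text{ for all }g\in\mathcal F\}.$$
By convexity, only vertices $g$ matter. An NP oracle therefore separates over this polytope, and we can optimize linear functions over it. The point mass $p^*$ obtained by rounding $y(f^*)$ to the grid is within $\eta$ of $y(f^*)$, so $p^*\in\mathcal P$. The triangle inequality gives $\Delta(p,p)\le2\tau\le6$ on $\mathcal P$.

Start from any $p\in\mathcal P$. While some $p'\in\mathcal P$ has $\Delta(p,p')>\Delta(p,p)+\eta$, make the Frank–Wolfe step $p\leftarrow(1-\lambda)p+\lambda p'$ with $\lambda=\eta/12$. By bilinearity, $\Delta(p,p)$ grows by at least
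$$2\lambda(1-\lambda)\eta-6\lambda^2\ge\eta^2/24.$$
The loop stops within $144/\eta^2$ steps. Taking $p'=p^*$ then gives
$$\Delta(p,y(f^*))\le\Delta(p,p)+2\eta.$$

*Step 2: a search.* Let $\theta_i(f)$ be the number given by Lemma 1 for $p_i$ and $y_i(f)$. Use the oracle to find an admissible $k$-limited $f$ of polynomial encoding length such that
$$\Delta(p,y(f))\le\Delta(p,p)+2\eta,\qquad\max_{g\in\mathcal F}\ \theta(f)\cdot(y(g)-y(f))\le\tau.$$
Both conditions can be checked in polynomial time, the second by linear programming. Both hold for $f^*$, so the search succeeds. Summing (2) over the coordinates gives, for every $g$,
$$3\|y(g)-y(f)\|_1\le\tau+4(\tau+2\eta)\le5\tau^*+18\eta.$$
Since $\tau^*\ge1$, the ratio is at most $5/3+6\eta$. $\square$

## 4. Theoretical analysis of boxes and polytopes

This section shows that Proposition 1 cannot be improved. We reduce from the $\Sigma_2^p$-complete problem [19] of deciding a Boolean sentence
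$$\Psi=\exists x\in\{0,1\}^n\ \forall y\ \psi(x,y).$$

**Encoding the sentence.** Let $0<\varepsilon<1$ be rational, let $K\ge1$, and let $q$ be a prime with $\varepsilon^2q\ge4nK$. A *word* is a map $\pi:\mathbb F_q\to\mathbb F_q$. A set $T\subseteq\mathbb F_q^2$ is *thin* if it contains at most $K$ pairs $(j,b)$ for each $j$.

**Lemma 2.** *There is a family $\mathcal T$ of thin sets, containing $\emptyset$, whose members have certificates checkable in time polynomial in $q$ and $|\Psi|$, such that:*

- *if $\Psi$ is false, every thin set belongs to $\mathcal T$;*
- *if $\Psi$ is true, there is a word $\pi^*$ such that every $T\in\mathcal T$ contains at most $\varepsilon q$ of the pairs $(j,\pi^*(j))$.*

*Proof.* Let $p_x(X)=\sum_ix_iX^{i-1}$. Say that $T$ *hits* $x$ if it contains more than $\varepsilon q$ pairs $(j,p_x(j))$. Let $\mathcal T$ consist of the thin sets $T$ such that every $x$ hit by $T$ has a $y$ falsifying $\psi(x,y)$. Both listed properties follow, with $\pi^*=p_x$ for a witness $x$ of $\Psi$.

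A certificate gives one $y$ for each $x$ that is hit. To check it, we list these $x$ by Sudan's method [20]. Put $a=\lfloor\varepsilon q/2\rfloor$ and $b=\lfloor\varepsilon q/(2n)\rfloor$. Since $(a+1)(b+1)>Kq\ge|T|$, linear algebra gives a nonzero $Q(X,Y)$ vanishing on $T$, with degrees at most $a$ in $X$ and $b$ in $Y$.

If $x$ is hit, then $Q(X,p_x(X))$ has degree at most $\varepsilon q$ and more than $\varepsilon q$ zeros, so it is zero. At most $b$ polynomials of degree below $n$ have this property. They can be listed deterministically in time polynomial in $q$ and $n$ [21]. $\square$

**The Audit IRMDP.** Fix $m\ge2$ and a rational $\gamma\in(0,1)$. Let $D$ be the least integer with $(m/(m-1))^D\ge16n/\varepsilon^2$. Put $K=(m-1)^D$ and choose a prime $q\in[m^D/4,m^D/2]$. Lemma 2 applies, and $m^D$ is polynomial in $n/\varepsilon$.

The Cook–Levin construction gives a 3-CNF formula $\Phi$ of polynomial size whose variables include $t_{jb}$ for $(j,b)\in\mathbb F_q^2$. A set $T$ belongs to $\mathcal T$ exactly when its indicator on these variables extends to a satisfying assignment.

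An *outcome* is a state with one action, which pays a reward and leads to an absorbing sink of reward zero. A *menu* is a complete $m$-ary decision tree of depth $D$, with zero rewards, whose exits are mapped onto a given set of outcomes. Menus share outcomes but no other states. The instance $M(\Psi)$ is defined as follows.

- The outcomes are the *items* $e_{jb}$ and the literals of all variables of $\Phi$, with rewards in $[0,1]$, and two *decoys*, with rewards in $[-1,1]$.
- The initial state has two actions, *play* and *check*.
- *Play* leads to $q$ block menus, of weight $1/q$ each. Block $j$ offers the items $e_{jb}$ and both decoys. It also leads to a singleton menu of weight 1 for each literal.
- *Check* leads to a menu $\{z,\neg z\}$ for each variable and to the *tests*, all of weight 1. The tests are the clauses of $\Phi$ and the links $\{e_{jb},t_{jb}\}$.
- *Check* also pays the certain reward $2-\varepsilon-H$, where $H\ge q^2$ is the number of tests. *Play* pays zero.

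To turn weights into probabilities, divide them by a common upper bound $W$ on the two total weights and send the remaining probability to the sink. Multiply all outcome rewards by $W\gamma^{-(D+1)}$. Values are then the weighted sums of the unscaled rewards, which we use below.

Subtracting the sum of all literal rewards from the value of every policy leaves regrets unchanged. After this subtraction, *play* earns the average reward obtained in the block menus, and the best value after *check* is
$$2-\varepsilon-\operatorname{pen}(r),\qquad\operatorname{pen}(r)=\sum_z\min(r_z,r_{\neg z})+\sum_{\text{tests }O}\Big(1-\max_{o\in O}r_o\Big).\tag{3}$$

**Proposition 2.** *In $M(\Psi)$ we have $MM_\infty=1$. If $\Psi$ is true, then $MM_1=1$.*

*Proof.* Consider a policy that always plays and avoids the decoys. Suppose that, from a uniformly chosen block, it reaches the items of each $T\in\mathcal T$ with probability at most $\varepsilon$. We show that its regret is at most 1 at every vertex $r$ of the box.

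Its value is nonnegative. An adversary earns at most 1 by playing, and at most 1 by checking if $\operatorname{pen}(r)\ge1$. The remaining case is $\operatorname{pen}(r)=0$. Set $z$ true exactly when $r_z=1$. Every literal of reward 1 is then true, so $\Phi$ is satisfied and $T=\{(j,b):t_{jb}\text{ is true}\}$ belongs to $\mathcal T$. By the links, $T$ contains every item of reward 0. The policy thus earns at least $1-\varepsilon$, and its regret is at most 1 by (3).

The uniform choice of items satisfies our assumption, because $K/q\le\varepsilon$. If $\Psi$ is true, so does the deterministic choice of $e_{j,\pi^*(j)}$ in each block $j$.

For the lower bound, take any policy and let $p$ be its probability of checking. Give reward 0 to all items and literals. Give reward 1 to a decoy that the policy reaches least often, and $-1$ to the other. The policy earns at most $p(2-H)$ and the adversary earns 1. Hence
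$$MR(f)\ge1+p(H-2)\ge1.\qquad\square\tag{4}$$

**Proposition 3.** *If $\Psi$ is false, then $MM_{m-1}\ge2-2\varepsilon$.*

*Proof.* An $(m-1)$-limited policy reaches at most $K$ exits of each block menu. Its set $T$ of reachable items is thin, so $T\in\mathcal T$. Set the literal rewards according to a satisfying assignment for $T$. Give reward 0 to the items of $T$ and to the decoys, and 1 to the other items.

Then $\operatorname{pen}(r)=0$, and the policy earns 0 when it plays. Its regret is at least $(1-p)(2-\varepsilon)$, which is at least $2-2\varepsilon$ if $p\le\varepsilon/2$. If $p>\varepsilon/2$, then (4) gives regret at least 2, since $H\ge q^2$ and $q\ge4/\varepsilon^2$. $\square$

Propositions 1–3 imply the following result.

**Theorem 2.** *Fix $m\ge2$, a rational $\gamma\in(0,1)$ and $0<\varepsilon<1$. Consider IRMDPs with box uncertainty, discount $\gamma$, at most $m$ actions per state and $MM_\infty=1$. It is $\Sigma_2^p$-hard to distinguish $MM_1=1$ from $MM_{m-1}\ge2-\varepsilon$.*

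*Consequently, for every $1\le k<m$, deciding $MM_k\le\tau$ is $\Sigma_2^p$-complete, and the threshold is exactly 2 for both boxes and polytopes.*

For $k=m$ the threshold is 1. Giving up a single action per state therefore causes the entire jump.

**Dependence on the value ratio.** The experiments in [1] report $VR_{DS}=MM_\infty/MM_1$, with averages between 0.74 and 0.94. Proposition 1 is optimal under each bound on this ratio.

**Corollary 1.** *Fix $1\le k<m$ and a rational $\sigma$. On instances with at most $m$ actions per state and $MM_\infty\le\sigma MM_k$, the threshold is $1+\sigma$ for polytopes $(0<\sigma\le1)$ and $2\sigma$ for boxes $(1/2<\sigma\le1)$.*

*Proof.* The upper bounds are Proposition 1. Let $aM\oplus bM'$ be the disjoint union of two instances, each entered with probability $1/2$, with independent rewards scaled by $2a$ and $2b$. Each of its optima is $a$ times that of $M$ plus $b$ times that of $M'$. Fix a small rational $\eta>0$ and take $M(\Psi)$ from Theorem 2 with gap $2-\eta$.

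*Polytopes.* Let $M'$ be one menu with $m^{D'}$ distinct outcomes, where $(m-1)^{D'}\le\eta m^{D'}$. After compensating for the discount, its rewards lie in $[-1,0]$ and sum to at least $-(m-1)^{D'}$. Its uniform policy has regret at most $\eta$. Its $k$-limited optimum is 1, since the adversary can give $-1$ to all reachable outcomes and 0 to the rest.

With $a=\sigma-\eta$, the instance $aM(\Psi)\oplus(1-a)M'$ has $MM_\infty\le\sigma$. Its $k$-limited optimum is 1 if $\Psi$ is true, and at least $1+\sigma-2\eta$ otherwise.

*Boxes.* Let $\Psi_0$ be a false sentence, put $s=\sigma-\eta>1/2$, and take $(2s-1)M(\Psi)\oplus(1-s)M(\Psi_0)$. Then $MM_\infty=s$ and $MM_k\ge1-\eta$, so $MM_\infty\le\sigma MM_k$. If $\Psi$ is true, then $MM_k\le(2s-1)+2(1-s)=1$. Otherwise $MM_k\ge(2-\eta)s$.

In both cases, let $\eta$ tend to 0. $\square$

## 5. Theoretical analysis of centred boxes

The Audit IRMDP uses a large certain penalty, which a centred box cannot express. We now replace the penalty by narrow spikes in the visitation frequencies. Spikes that coincide increase the distance in (1), while spikes that are spread out decrease it. We use two published results.

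**(A) Assignment testers** [22]. There are a finite alphabet $\Gamma\supseteq\{\pm1\}$, a rational $\kappa\in(0,1)$ and a polynomial-time transformation of Boolean circuits into lists of two-variable constraints, with the following properties. The variables are the Boolean inputs and auxiliary variables over $\Gamma$. Every accepted input extends to an assignment satisfying all constraints. If an input has relative Hamming distance at least $\delta$ from all accepted inputs, then every extension violates at least a fraction $\kappa\delta$ of the constraints.

**(B) Concentration under parallel repetition** [23]. Fix $\delta>0$ and a bound on the number of answers in a two-prover one-round game. In $t$ parallel rounds, the probability that the fraction of rounds won exceeds the value of the game by more than $\delta$ tends to 0 as $t\to\infty$, uniformly over games and strategies.

**Binary words.** Fix a small rational $\varepsilon>0$. Apply Lemma 2 with $K=\lceil\varepsilon^{-2}\rceil$ and a prime $q\in[4nK/\varepsilon^2,8nK/\varepsilon^2]$. Let $\chi_b$, for $b\in\mathbb F_q$, be distinct rows of a Sylvester–Hadamard matrix of order $h$, where $q<h\le2q$. The set of *positions* is $I=\mathbb F_q\times[h]$. A word $\pi$ is encoded by $s^\pi\in\{\pm1\}^I$, whose block $j$ is $\chi_{\pi(j)}$.

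For $s\in\{\pm1\}^I$, let $T(s)$ contain the pairs $(j,b)$ such that block $j$ of $s$ has inner product greater than $\varepsilon h$ with $\chi_b$. By Bessel's inequality, $T(s)$ is thin. Call $s$ *legal* if $T(s)\in\mathcal T$.

Repeating an unused row gives $T(s)=\emptyset$, so a legal string always exists. If $\Psi$ is false, all strings are legal. If $\Psi$ is true, every legal string has correlation at most $2\varepsilon$ with $s^*=s^{\pi^*}$, and hence relative distance at least $1/2-\varepsilon$ from it.

Apply (A) to a circuit whose input consists of a certificate of legality and enough copies of $s$ to fill at least half of the input. The circuit checks the certificate and the equality of the copies. Identify the copies in the resulting constraints, and halve $\kappa$. Then:

- every legal $s$ extends to a satisfying assignment;
- if $\Psi$ is true, an assignment whose positions are at relative distance $d$ from $s^*$ violates at least a fraction $\kappa(1/2-\varepsilon-d)$ of the constraints.

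**Labellings.** Let $u$ consist of a uniform constraint and an independent uniform position. It has three slots: the two variables of the constraint and the position. A *label* of $u$ is an assignment to these variables that satisfies the constraint. Let $v$ be the variable in a uniform slot, and let $\nu$ be its distribution.

Put $\omega(v)=1/(|I|\nu(v))$ for $v\in I$, and $\omega(v)=0$ otherwise. Then $0\le\omega\le3$, and $\omega\nu$ is the uniform distribution on $I$.

Take $t$ independent copies of $(u,v)$, forming $U=(u_1,\dots,u_t)$ and $V=(v_1,\dots,v_t)$. A *labelling* assigns a tuple of labels to each $U$. Let $\lambda_V(\alpha)$ be the probability, given $V$, that these labels give the values $\alpha\in\Gamma^t$ to $V$.

When $\Psi$ is true, call $\alpha$ *close* for $V$ if
$$L(V,\alpha):=\frac1t\sum_{l:\,v_l\in I}\omega(v_l)\,\mathbf 1[\alpha_l\ne s^*_{v_l}]<\frac12-3\varepsilon.$$
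Let $c_V$ be the largest $\lambda_V(\alpha)$ over close $\alpha$, or 0 if there is none.

**Lemma 3.** *Let $\Psi$ be true and $\delta>0$. If $t$ is large enough in terms of $\varepsilon$ and $\delta$ only, then every labelling has $\mathbb E\,c_V\le\delta$.*

*Proof.* Consider the following game. Draw $u$ and $v$ as above. If the position slot was selected, flag the round with probability $\kappa$. The first prover sees $u$ and the flag, and answers with a label. The second sees only $v$, and answers with a value for it. An unflagged round is won if the answers agree on $v$. A flagged round is won if the second answer is $s^*_v$.

A deterministic strategy of the second prover is an assignment, say at distance $d$ from $s^*$. Any label of a violated constraint disagrees with it in one of the two constraint slots. The probability of losing is therefore at least
$$\frac\kappa3d+\frac\kappa3\Big(\frac12-\varepsilon-d\Big)=\frac\kappa3\Big(\frac12-\varepsilon\Big).$$

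In $t$ rounds, let the first prover follow the labelling and ignore the flags. Whenever $c_V>0$, let the second answer with a close tuple $\alpha(V)$ attaining $c_V$. Let $E$ be the event that $c_V>0$ and the provers agree in all rounds. Then $\Pr(E)=\mathbb E\,c_V$.

Let $Z$ be the fraction of rounds that are flagged and lost. Given $V$, the flags are independent, with probabilities $\kappa\omega(v_l)/3$. If $c_V>0$, then $Z$ has conditional mean $\kappa L(V,\alpha(V))/3$ and variance at most $1/t$. Chebyshev's inequality gives
$$\Pr\Big(E\text{ and }Z\ge\frac\kappa3\Big(\frac12-2\varepsilon\Big)\Big)\le\frac9{\kappa^2\varepsilon^2t}.$$
On $E$ only flagged rounds are lost. So on the rest of $E$, the provers exceed the value of the game by more than $\kappa\varepsilon/3$. By (B), this probability also tends to 0. $\square$

**The Spike IRMDP.** Put $J=\lceil8/\varepsilon\rceil$. Fix $t\ge3/\varepsilon^2$ large enough for Lemma 3 with $\delta=\varepsilon^2/J$. For $z$ uniform in $[J]^{\Gamma^t}$, define the *spikes*
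$$\varphi_\alpha(z)=J\cdot\mathbf 1[z_\alpha=1].$$
They are independent, with mean 1 and variance less than $J$. The instance is defined as follows.

- The outcomes are the triples $\xi=(V,l,z)$ with $v_l\in I$. They carry the probability measure $\mu(\xi)=\Pr(V)\Pr(z)\,\omega(v_l)/t$.
- The initial state has the actions *play* and *check*.
- After *play*, a uniform block $j$ is drawn and the policy chooses $b\in\mathbb F_q$. Then $\xi$ is drawn from $\mu$ conditioned on $v_l$ lying in block $j$. It is kept with probability $1/3$, and its *score* is twice the corresponding entry of $\chi_b$.
- After *check*, $U$ is drawn and the policy chooses its labels. Then $V$ is drawn given $U$, and $l,z$ are drawn uniformly. The triple is kept with probability $\omega(v_l)/3$. Its score is $\alpha_l(\varphi_\alpha(z)-2)$, where $\alpha$ is read from the labels.
- A kept triple of score $y$ is entered with probability $(J+y)/(2J)$. All remaining probability goes to the sink.
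- Outcomes have rewards in $[-6J,6J]$, and all other rewards are 0.

Choices are made through binary trees of a common depth, and outcome rewards are rescaled to cancel the discount. The box is centred. The size is polynomial, since $t$ and $J$ are constants.

Under either initial action, $\xi$ is drawn and kept with probability $\mu(\xi)/3$. A deterministic policy is described by a word $\pi$ or a labelling $\lambda$. It ends in $\xi$ with probability $\mu(\xi)(J+y(\xi))/(6J)$, where $y$ is respectively
$$y^\pi(\xi)=2s^\pi_{v_l}\qquad\text{or}\qquad y^\lambda(\xi)=\sum_\alpha\lambda_V(\alpha)\,\alpha_l\,(\varphi_\alpha(z)-2).$$
By (1), its maximum regret is the largest $L^1(\mu)$ distance from its vector to one of these vectors.

**Proposition 4.** *If $\Psi$ is false, every word has maximum regret at least $5-\varepsilon$. If $\Psi$ is true, the word $\pi^*$ has maximum regret at most $3+17\varepsilon$.*

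*Proof.* Let $\Psi$ be false. Extend $s^\pi$ to a satisfying assignment and label every $U$ according to it. Each $\lambda_V$ is then a point mass at some $\alpha$ that agrees with $s^\pi$ on positions. Thus
$$\|y^\pi-y^\lambda\|=\mathbb E|4-\varphi_\alpha|=5-8/J\ge5-\varepsilon.$$

Let $\Psi$ be true. Distinct Hadamard rows differ in half of their entries, so two words are at distance at most 2. For a labelling, fix $V$ and $l$ with $v_l\in I$, put $s=s^*_{v_l}$, and write
$$\begin{aligned}y^{\pi^*}-y^\lambda={}&\sum_{\alpha\text{ not close}}\lambda_V(\alpha)\,[2s+2\alpha_l-\alpha_l\varphi_\alpha]\\&+\sum_{\alpha\text{ close}}\lambda_V(\alpha)\,[2s+\alpha_l]+\sum_{\alpha\text{ close}}\lambda_V(\alpha)\,\alpha_l(1-\varphi_\alpha).\end{aligned}$$

Average absolute values over $z$. The first bracket contributes at most $5-4\cdot\mathbf 1[\alpha_l\ne s]$, and the second at most 3. The last sum has mean 0 and variance at most $J\sum_{\text{close}}\lambda_V(\alpha)^2\le Jc_V$, so it contributes at most $\sqrt{Jc_V}$.

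Now sum over $l$ with weights $\omega(v_l)/t$, and let $W\le3$ be the total weight. A tuple that is not close has $L\ge1/2-3\varepsilon$. The contribution of $V$ is therefore at most
$$\max(5W-2+12\varepsilon,\ 3W)+3\sqrt{Jc_V}\ \le\ 3W+2|W-1|+12\varepsilon+3\sqrt{Jc_V}.$$
We have $\mathbb EW=1$ and $\mathbb E|W-1|\le\sqrt{3/t}\le\varepsilon$. Lemma 3 and Jensen's inequality give $\mathbb E\sqrt{Jc_V}\le\varepsilon$. The distance is thus at most $3+17\varepsilon$. $\square$

If *check* is forbidden, the admissible deterministic policies are exactly the words. Together with Theorem 1, this proves the following.

**Theorem 3.** *Fix $0<\varepsilon<1$ and a rational $\gamma\in(0,1)$. For centred boxes with discount $\gamma$, at most two actions per state and one forbidden pair, it is $\Sigma_2^p$-hard to distinguish $MM_1\le3+\varepsilon$ from $MM_1\ge5-\varepsilon$. The threshold for deterministic policies on this class is exactly $5/3$.*

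The forbidden pair can be removed at the price of a smaller constant.

**Corollary 2.** *For centred boxes without forbidden pairs, the threshold for deterministic policies lies between $7/5$ and $5/3$.*

*Proof.* Replace *check* by two copies, with independent immediate rewards in $[-2,2]$. This adds 2 to the distance between a word and a labelling, and 4 to the distance between labellings that use different copies. If $\Psi$ is true, then $MM_1\le5+17\varepsilon$.

If $\Psi$ is false, every word has regret at least $7-\varepsilon$. Moreover, any two opposite strings $s$ and $-s$ are both legal. The vectors of their labellings are at distance
$$\mathbb E|\varphi_\alpha+\varphi_{\alpha'}-4|\ge-2+8(1-2/J)\ge6-2\varepsilon.$$
Every labelling is at distance at least $3-\varepsilon$ from one of these two. The adversary uses that one in the other copy and obtains regret at least $7-\varepsilon$. Hence $MM_1\ge7-\varepsilon$. $\square$

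## 6. Conclusions

Unless the polynomial hierarchy collapses, the search of [1] cannot be replaced by polynomially many MILPs, even to guarantee a constant ratio below 2. The ratio 2 is reached with one MILP beyond the stochastic optimum. For centred boxes the ratio $5/3+\varepsilon$ is achievable, and $5/3$ is optimal for deterministic policies after one action is forbidden. Two questions about centred boxes remain open: the exact threshold without forbidden actions, and the threshold for $k$-limited policies with $k\ge2$.
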